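\documentclass[reprint,aps,prl,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Landauer's Bound for Any Finite Computation from Two Sweeps That Cancel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wolpert showed that any stochastic map on the macrostates of a finite system can be run by a device tuned to a guessed input distribution. The work is a drop in cross-entropy plus an internal-entropy term, and it is minimal when the guess is right. I give a simpler proof. It assumes a single heat bath, free control of energies and barriers, complete relaxations, and inputs to which the guess assigns positive probability. As in the original, the result is attained in a limit. I add one auxiliary state for each transition of the map, lower all these states together, and raise them again. The work in the two sweeps cancels term by term, and the formula is what remains from the first and last quench. The proof needs no copy or swap operation, no Bayesian reset of a memory, and no formula for quasi-static work. Under Wolpert's accounting conventions, his results on re-used computers, universal Turing machines and multiple users follow as corollaries.
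\end{abstract}

\maketitle

The study of the energy needed to process information goes back to Szilard, Landauer and Bennett~\cite{szilard,landauer,bennett}. Its best known result is that erasing an unbiased bit takes work $kT\ln 2$. Non-equilibrium statistical physics later supplied an optimal way to turn any one distribution into any other: quench to a Hamiltonian that makes the first an equilibrium, drive quasi-statically to one that makes the second an equilibrium, and quench back~\cite{hasegawa,esposito,parrondo}.

That procedure forgets its input, so it cannot run a general computation $\pi$. Wolpert~\cite{wolpert} overcame this with a memory. He copies the input, applies four quench-and-relax procedures, and uses a Bayesian posterior in resetting the copy. His main result, Eqs.~(7) and~(8) of~\cite{wolpert}, gives the work when a device designed for one input distribution is used with another.

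There are several related constructions. Turgut~\cite{turgut} and Maroney~\cite{maroney} had already implemented arbitrary stochastic maps with a one-molecule gas. In Turgut's version the box is cut into one compartment per transition, and the compartments are individually resized and then regrouped. Later protocols use an auxiliary register~\cite{bedingham,boyd,zurek} or a product of local relaxations~\cite{owen}. The shortest arguments I know are Turgut's, in which the device is a gas of his choosing, and that of Boyd, Crutchfield and Gu~\cite{boyd}, whose five stages include a swap of two registers. All of these rest on the thermodynamics of quasi-static driving, which is either taken as known or established separately.

Here I prove Wolpert's result without evaluating the work of any slow process. There are just two slow stages. They move a single parameter down and back up, and they are arranged so that the second retraces the first. The only calculation they require is a telescoping sum. The argument applies to any given finite processor and bounds the error after finitely many steps.

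The ingredients have precedents. Sorting transitions first by input and then by output is the idea of~\cite{turgut,maroney}, and the outer quenches are those of~\cite{hasegawa,esposito}. Moving a level while alternating two barriers is the usual cycle of a molecular pump~\cite{goychuk}. The principle that Gibbs-preserving maps should be free is familiar from resource theories~\cite{janzing,faist}, though I do not assume it. What I add is a choice of energies that makes the two halves of the pump cycle cancel.

\medskip
\noindent\emph{Problem setup} ---
I use units in which $kT=1$. Write $S(p)$ for Shannon entropy, $C(p\|q)=-\sum p\ln q$ for cross-entropy, and $D(p\|q)=C(p\|q)-S(p)\ge0$ for relative entropy.

The \textbf{processor} has a finite set $W$ of microstates and a Hamiltonian $H$. The microstates are partitioned into bins, labelled by macrostates $v\in V$. Before and after the computation, the distribution inside bin $v$ is a prescribed $q^v$. Microstates to which their bin's $q^v$ gives probability zero can be walled off, so I omit them. The free energy of bin $v$ is
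\begin{equation}
F(v)=\sum_w q^v(w)H(w)-S(q^v).
\end{equation}

The computation is a conditional distribution $\pi(v'\mid v)$. The user draws the input from $P_0$, while the designer guesses that it is drawn from $G_0$. I write $P_t$ and $G_t$ for their images under $t$ applications of $\pi$. I assume that $P_0$ vanishes wherever $G_0$ does, as is needed for $C(P_0\|G_0)$ to be finite.

The designer may add finitely many \textbf{auxiliary states}, initially empty, and may use two operations (cf.~\cite{aberg,perry}).

A \textbf{quench} changes the energies and leaves the state alone. Its work is the change in the energy of the occupied state.

A \textbf{relaxation} uses barriers to partition the states into cells, and redraws the state from the Boltzmann distribution on its current cell. It takes no work. Letting the processor equilibrate while a memory is held fixed, as in~\cite{wolpert}, is an example.

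A \textbf{protocol} is a fixed finite sequence of these operations that returns all energies to their starting values. Those values are $H$ on $W$ and are nonnegative on the auxiliary states. A sequence of protocols on one state space \textbf{implements} $\pi$ on input $v$ if, starting from $q^v$, the final distribution tends to
\begin{equation}
\sum_{v'}\pi(v'\mid v)\,q^{v'}.
\label{eq:target}
\end{equation}
In particular the auxiliary states must end up empty, just as the memory in~\cite{wolpert} must be reset. This limit takes the place of the quasi-static limit and infinite energies used there.

\medskip
\noindent\emph{Overview of the system} ---
For $t=0,1$ and $w$ in bin $v$, put
\begin{equation}
H_t(w)=-\ln\big[G_t(v)\,q^v(w)\big],
\label{eq:Ht}
\end{equation}
except that $H_t=H$ on bins with $G_t(v)=0$. For each pair with $G_0(v)\pi(v'\mid v)>0$, add an auxiliary state, the \textbf{arrow} $v\to v'$, with energy
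\begin{equation}
x-\ln\big[G_0(v)\,\pi(v'\mid v)\big].
\label{eq:arrow}
\end{equation}
The offset $x$ is the same for all arrows.

Fix a positive integer $n$ and start at $x=n$. To \textbf{sweep} $x$ means to move it in quenches of size $1/n$, with a relaxation at every value it takes, including the two endpoints. The $n$th protocol has three steps.

\smallskip
\noindent\emph{I ---} Quench the processor to $H_0$. Let each bin form a cell with the arrows that \emph{leave} it. Sweep $x$ down to $-n$.

\noindent\emph{II ---} Quench the processor to $H_1$. Let each bin form a cell with the arrows that \emph{enter} it. Sweep $x$ up to $n$.

\noindent\emph{III ---} Quench the processor back to $H$.
\smallskip

The first sweep draws the system out of its bin and onto an outgoing arrow. The second pushes it into the bin at the head of that arrow.

\medskip
\noindent\emph{Work in one cycle} ---
Consider a cell that contains arrows. In step I, its bin $v$ has Boltzmann weight $G_0(v)$, and its arrows have total weight $e^{-x}G_0(v)$. In step II, its bin $v'$ has weight $G_1(v')$, and its arrows have total weight $e^{-x}G_1(v')$. So in both sweeps, and in every such cell, a relaxation leaves the system on an arrow with the same probability,
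\begin{equation}
f(x)=\frac{1}{1+e^{x}}.
\label{eq:f}
\end{equation}
Raising the arrows therefore costs what lowering them gained, up to one step of size $1/n$. The middle quench is almost free, since the bins are almost empty when it occurs. Only the first and last quench remain, and they give the following result.

\smallskip
\noindent\textbf{Theorem.} \emph{Let $W$ be finite, and let $P_0$ vanish wherever $G_0$ does.}

\emph{(a) For every $v$ with $G_0(v)>0$, the $n$th protocol takes $q^v$ to within total variation distance $2e^{-n}$ of the distribution~\eqref{eq:target}. The protocol does not depend on $P_0$. Its expected work under $P_0$ is $\Omega_{G_0,P_0}+1/n+O(ne^{-n})$, where}
\begin{align}
\Omega_{G_0,P_0}={}&C(P_0\|G_0)-C(P_1\|G_1)\nonumber\\
&+\sum_v F(v)\big[P_1(v)-P_0(v)\big].
\label{eq:main}
\end{align}

\emph{(b) Every sequence of protocols that implements $\pi$ on the support of $P_0$ satisfies}
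\begin{equation}
\liminf\ \mathbb{E}_{P_0}[\mathrm{work}]\ \ge\ \Omega_{P_0,P_0}.
\label{eq:lower}
\end{equation}

\noindent(See the Supplementary Material (SM) for the proofs.)
\smallskip

Wolpert assumes that all bins have the same mean energy. The last term of Eq.~\eqref{eq:main} is then $\sum_vS(q^v)[P_0(v)-P_1(v)]$, which gives his Eq.~(8). His Eq.~(7) is the same expression rewritten by Bayes' rule. Under that assumption $\Omega_{P_0,P_0}$ is the drop in the entropy of the microstate, the generalized Landauer cost.

In general $\Omega_{P_0,P_0}$ is the change in non-equilibrium free energy, so a correct guess makes the limiting process thermodynamically reversible. A wrong guess costs an extra
\begin{equation}
\Omega_{G_0,P_0}-\Omega_{P_0,P_0}=D(P_0\|G_0)-D(P_1\|G_1),
\label{eq:mismatch}
\end{equation}
now called the mismatch cost~\cite{mismatch}. It is nonnegative by the theorem, and it vanishes when $\pi$ is a permutation.

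\medskip
\noindent\emph{Multiple cycles of a computer} ---
A \textbf{calculator}~\cite{wolpert} applies $\pi$ a total of $N$ times, using the guesses $G_0,\dots,G_{N-1}$, and then replaces its output with a fresh sample of $P_0$. The convention of~\cite{wolpert} is that the output and the fresh sample are both recorded externally at no charge, so the reloading protocol may depend on them. With this convention the expected work per cycle tends, as $n\to\infty$, to
\begin{equation}
C(P_0\|G_0)-C(P_N\|G_N).
\label{eq:calc}
\end{equation}
This is Eq.~(9) of~\cite{wolpert}. Neither $H$ nor the $q^v$ appear in it.

As an application, let $V$ be the countable set of configurations of a prefix-free universal Turing machine $U$, each represented by a finite bin, and let $\pi$ be its update rule. As in~\cite{wolpert}, each output $\sigma$ has a single halting configuration, which is a fixed point. Let $G_0(v)=2^{-\ell(v)}/\lambda$ on the starting configurations of halting programs, where $\ell$ is program length and $\lambda$ is the halting probability. Write $I^\sigma$ for the set of those configurations that produce $\sigma$.

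For each input in $I^\sigma$, let $n\to\infty$ and then $N\to\infty$. The least work that this calculator spends on any such input is
\begin{equation}
\ln 2\,\Big(K_U(\sigma)+\log_2G_0(I^\sigma)+\log_2\lambda\Big),
\label{eq:kolm}
\end{equation}
where $K_U$ is Kolmogorov complexity. This is Eq.~(10) of~\cite{wolpert}; see also~\cite{turing}. Eqs.~\eqref{eq:calc} and~\eqref{eq:kolm} are derived in the SM.

\medskip
\noindent\emph{Multiple users} ---
Return to finite $W$, and let $P_0$ itself be random, with mean $\langle P_0\rangle$. The expected work of any protocol is linear in $P_0$, so its average over users is its value at $\langle P_0\rangle$. By the theorem, the guess $G_0=\langle P_0\rangle$ is then optimal among all implementations. By Eq.~\eqref{eq:mismatch}, its average cost exceeds that of retuning for each user by
\begin{equation}
\big\langle D(P_0\|\langle P_0\rangle)\big\rangle-\big\langle D(P_1\|\langle P_1\rangle)\big\rangle\ \ge\ 0 .
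\end{equation}
This is the drop in the quantity that Wolpert calls entropic variance.

\medskip
\noindent\emph{Other resources} ---
The protocol minimizes only work. Like that of~\cite{wolpert}, it has no time limit. It also uses up to $|V|^2$ auxiliary states, whereas the more elaborate construction of~\cite{owen} needs at most $|V|-1$ when each bin is a single state.

\newpage

\section{Derivation of Eq.~\ref{eq:main} of the main text}

Start from $q^v$, with $G_0(v)>0$, and put $\delta=f(n)=1-f(-n)\le e^{-n}$.

\emph{The output.} Call a run \textbf{good} if step I ends on an arrow and step II ends in a bin. By Eq.~\eqref{eq:f}, step I ends on an arrow with probability $1-\delta$. By Eq.~\eqref{eq:arrow}, that arrow is $v\to v'$ with conditional probability $\pi(v'\mid v)$. Whatever $v'$ is, step II then ends in bin $v'$ with probability $1-\delta$, and by Eq.~\eqref{eq:Ht} the microstate there has distribution $q^{v'}$. So a run is good with probability $(1-\delta)^2\ge1-2e^{-n}$, and good runs end in exactly the distribution~\eqref{eq:target}.

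\emph{The sweeps.} Changing $x$ by $\pm1/n$ takes work $\pm1/n$ if the system is on an arrow, and none otherwise. So a downward step from $x$ has mean work $-f(x)/n$. Given that step I ended on an arrow, an upward step from $x$ has mean work $f(x)/n$. Every interior value of $x$ is left once in each direction, so these terms add up to
\begin{equation*}
\frac{f(-n)-f(n)}{n}=\frac{1-2\delta}{n}.
\end{equation*}
The event that step I ends in a bin has probability $\delta$, and the work of the upward sweep always lies in $[0,2n]$. That event therefore changes the mean by at most $2n\delta$.

\emph{The processor quenches.} By Eq.~\eqref{eq:Ht}, whenever $G_t(u)>0$,
\begin{equation*}
\sum_wq^u(w)\big[H(w)-H_t(w)\big]=F(u)+\ln G_t(u).
\end{equation*}
Hence the first quench has mean work $-F(v)-\ln G_0(v)$. On a good run that ends in bin $v'$, the second quench takes no work, and the third has mean work $F(v')+\ln G_1(v')$. Every run avoids all bins other than $v$ and those $v'$ with $\pi(v'\mid v)>0$. So the work of these quenches is bounded independently of $n$, and runs that are not good change its mean by $O(\delta)$.

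Adding up, the expected work on input $v$ is
\begin{align*}
&\sum_{v'}\pi(v'\mid v)\big[F(v')+\ln G_1(v')\big]\\
&\qquad-\big[F(v)+\ln G_0(v)\big]+\frac1n+O(ne^{-n}).
\end{align*}
Averaging over $P_0$ proves part (a).

\section{Derivation of Eq.~\ref{eq:lower} of the main text}

This is the standard proof of the second law, included for completeness. For a distribution $p$ and energies $E$, let $\mathcal F=\sum p\,(E+\ln p)$. A quench changes $\mathcal F$ by its expected work.

A relaxation $p\mapsto p'$ preserves the probability of each cell, and makes $E+\ln p'$ constant on each occupied cell. Hence $\sum p'(E+\ln p')=\sum p\,(E+\ln p')$, and $\mathcal F$ falls by $D(p\|p')\ge0$. So the expected work of a protocol is at least the total change in $\mathcal F$.

Initially $\mathcal F=\sum_vP_0(v)F(v)-S(P_0)$. At the end the auxiliary energies are nonnegative, and the distribution tends to $\sum_vP_1(v)q^v$ on a fixed finite space. The lower limit of the final $\mathcal F$ is therefore at least $\sum_vP_1(v)F(v)-S(P_1)$. The difference of these two expressions is $\Omega_{P_0,P_0}$, which proves part (b).

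\section{Derivation of Eq.~\ref{eq:calc} of the main text}

Give each round $t=0,\dots,N-1$ its own arrows, walled off during the other rounds. Round $t$ starts within $O(e^{-n})$ of $\sum_vP_t(v)q^v$ in total variation, and its work is $O(n)$ on every run. Its expected work therefore tends to $\Omega_{G_t,P_t}$. The sum over $t$ telescopes to the expression~\eqref{eq:calc} plus $\sum_vF(v)[P_N(v)-P_0(v)]$.

To replace a recorded output $u$ by a recorded input $u'$, apply part (a) to the constant map with value $u'$, with guess and user distribution both concentrated on $u$. The limiting work is $F(u')-F(u)$. Its mean is $\sum_vF(v)[P_0(v)-P_N(v)]$, which cancels the extra term.

\section{Derivation of Eq.~\ref{eq:kolm} of the main text}

The derivations of Eqs.~\eqref{eq:main} and~\eqref{eq:calc} hold unchanged for countable $V$ with finite bins, provided that $P_0$ and each $\pi(\cdot\mid v)$ have finite support. There may now be countably many arrows, but every cell still has finite Boltzmann weight, and only finitely many bins are reachable in $N$ rounds.

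Take $P_0$ concentrated on $v\in I^\sigma$, and write $\sigma$ also for the corresponding halting configuration. Once $N$ exceeds the halting time of $v$, Eq.~\eqref{eq:calc} equals $\ln[G_N(\sigma)/G_0(v)]$. Here $G_N(\sigma)$ is the weight under $G_0$ of the members of $I^\sigma$ that halt within $N$ steps, so it increases to $G_0(I^\sigma)$. The limiting work on input $v$ is thus
\begin{equation*}
\ln2\,\Big(\ell(v)+\log_2G_0(I^\sigma)+\log_2\lambda\Big).
\end{equation*}
By definition, the least value of $\ell$ on $I^\sigma$ is $K_U(\sigma)$. This gives Eq.~\eqref{eq:kolm}, and no average of these costs over a user distribution on $I^\sigma$ can be smaller.

\end{document}
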